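\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ad}{ad}

\title{Optimal Conversion of Shallow ReLU Networks into Deep Networks in Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

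\begin{document}
\maketitle

\begin{abstract}
We prove that in dimension $d\ge2$, a sufficiently deep ReLU network of any width $W\ge d+4$ replaces on the order of $W^2/d$ neurons of a shallow network per layer, and in general no more. For large width the number is $(1+o(1))W^2/(d+1)$.
\end{abstract}

\section{Introduction}

Before asking how much better deep networks are than shallow ones, one would like to know that they are not worse. Does a deep network with $N$ parameters approximate every function as well as a shallow network with about $N$ parameters? \citet[Lemma 15]{ewang} showed that a network with $d$ inputs, width $W$ and $L$ hidden layers can represent any shallow network with $(W-d-1)L$ neurons. They used this to carry the theorem of \citet{barron} over to deep networks, and observed that the resulting rate in $N$ matches the shallow rate when $W=2d+1$. At other widths the conversion can waste most of the parameters. Its parameter count exceeds that of the shallow network by a factor of order $d$ at the width $d+4$ used in their main theorem, and of order $W/d$ when $W\gg d$. Related conversions appear in \citet{hanin}, \citet{vardi} and, most recently, \citet{stier}. All of them reserve $d$ or more neurons per layer for the input and spend one further neuron on each shallow neuron.

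More is known for one variable. \citet[Theorem 3.1]{ddfhp} proved that width $W$ and depth $L$ suffice for every linear spline with about $W^2L/12$ breakpoints, which is the optimal order. Their proof sorts the breakpoints and forms hat functions with disjoint supports. For $d\ge2$ the breakpoints become hyperplanes, which may all cross one another. A quadratic gain in the width is known in several variables for the approximation of continuous functions \citep{shen}, but there the input is quantized, and the error depends on the size of the network.

Here we determine how far the conversion of E and Wang can be improved. Let $n(W,L)$ be the largest $n$ such that networks of width $W$ and depth $L$ approximate every continuous function on the cube at least as well as shallow networks with $n$ neurons. For $d\ge2$ we prove two results.
\begin{enumerate}
\item For every width $W\ge d+4$ and all large $L$, the number $n(W,L)$ is of order $W^2L/d$, with absolute constants. In particular, a layer of width $d+4$ replaces on the order of $d$ shallow neurons, instead of three.
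\item For fixed $d$ and $\eta>0$, we have $n(W,L)=(1+o(1))W^2L/(d+1)$ as $W\to\infty$ with $L\ge W^{d-1+\eta}$. Thus the conversion wastes only a vanishing fraction of the parameters.
\end{enumerate}
Both conversions are exact for shallow networks in general position. We do not bound the size of the weights, and the depth required in our proof of the first result grows faster than exponentially in $d$. We do not know how far the conditions on the depth can be relaxed.

\section{The setup of the problem}

This section introduces the two network classes, a convenient way to describe deep networks, and the upper bound on $n(W,L)$. Our notation is as follows.
\begin{enumerate}
\item Domain: $d\ge2$, $D=d+1$, $\Omega=[-1,1]^d$, and $\bz=(\bx,1)\in\R^D$ for $\bx\in\Omega$.
\item Affine basis: $u_0=1$ and $u_i=(1+x_i)/2$ for $1\le i\le d$. These functions take values in $[0,1]$.
\item Activation and indices: $t_+=\max(t,0)$ and $[q]=\{1,\dots,q\}$.
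\end{enumerate}

\begin{defn}
The \emph{shallow class} $\Sigma_n$ consists of the functions
\[
f(\bx)=\ell(\bx)+\sum_{j=1}^n\pm(\ba_j\cdot\bz)_+,\qquad\bx\in\Omega,
\]
with $\ell$ affine and $\ba_j\in\R^D$. Such a sum is in \emph{general position} if any $D$ or fewer of the $\ba_j$ are linearly independent. The \emph{deep class} $\NN_{W,L}$ consists of the functions on $\Omega$ computed by fully connected ReLU networks with $L$ hidden layers of $W$ neurons and no skip connections.
\end{defn}

Sums in general position are uniformly dense in $\Sigma_n$. For $W\ge d+2$, the number of parameters of the deep class is
\begin{equation}\label{eq:N}
N=W(d+2)+1+(L-1)W(W+1)\le W(W+1)L.
\end{equation}

\begin{defn}
A \emph{program} of width $W$ is a network with at most $W$ neurons per hidden layer, in which each neuron applies either the ReLU or the identity. Its outputs are affine functions of the last layer. The quantities that a program maintains from layer to layer are called \emph{registers}. We write $\cost_W(f)$ for the least number of layers in a program of width $W$ that maps $(\bx,F)$ to $(\bx,F+f(\bx))$ for all $\bx\in\Omega$, $F\in\R$.

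A \emph{formula of size} $s$ is an expression built from affine functions by at most $s$ binary operations, each a linear combination, a maximum or a minimum. Its coefficients are arbitrary.
\end{defn}

\begin{prop}\label{prop:basic}
Let $W\ge d+2$.
\begin{enumerate}
\item If $L\ge\max\{1,\cost_W(f)\}$, then $f\in\NN_{W,L}$.
\item $\cost_W(\ell+c_1f_1+c_2f_2)\le\cost_W(f_1)+\cost_W(f_2)$ for affine $\ell$ and real $c_1,c_2$.
\item $\cost_W(f)\le\lceil n/(W-D)\rceil$ for $f\in\Sigma_n$.
\item With one spare neuron, a formula of size $s$ in some of the registers can be added to a register that does not occur in it. The number of layers is bounded in terms of $s$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first claim, start with $F=0$. All quantities are bounded on $\Omega$, so an identity neuron can be written as $(t+C)_+-C$. For the second, run the two programs in turn and rescale $F$ as needed. The third is the conversion of E and Wang: carry $\bx$ and $F$, and evaluate $W-D$ terms in each layer.

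For the last claim, a formula of size $s$ is a difference of two maxima of boundedly many affine functions. This follows by induction from
\[
\max(\phi_1-\phi_2,\phi_3-\phi_4)=\max(\phi_1+\phi_4,\phi_2+\phi_3)-(\phi_2+\phi_4).
\]
The spare neuron computes each of the two as a running maximum $R$, using $\max(R,\ell)=\ell+(R-\ell)_+$.
\end{proof}

\begin{defn}
Let $\dist(\varphi,\mathcal F)=\inf_{f\in\mathcal F}\max_\Omega|\varphi-f|$. We denote by $n(W,L)$ the largest $n$ such that
\[
\dist(\varphi,\NN_{W,L})\le\dist(\varphi,\Sigma_n)\quad\text{for all continuous }\varphi.
\]
Equivalently, it is the largest $n$ such that $\Sigma_n$ lies in the uniform closure of $\NN_{W,L}$.
\end{defn}

The upper bound is a standard dimension count.

\begin{prop}\label{prop:upper}
We have $n(W,L)\le N/D$.
\end{prop}

\begin{proof}
Choose $\ba_1,\dots,\ba_n$ so that the sets $\{\ba_j\cdot\bz=0\}$ are distinct hyperplanes meeting the interior of $\Omega$. Let $\Omega'$ be their complement in $\Omega$. Suppose that $\sum_j\ell_j\,1_{\ba_j\cdot\bz>0}=0$ on $\Omega'$, with $\ell_j$ affine. Comparing two cells separated only by the $j$-th hyperplane gives $\ell_j=0$. Hence the $Dn$ functions $z_i1_{\ba_j\cdot\bz>0}$ are linearly independent on $\Omega'$, and their values at some $Dn$ points of $\Omega'$ form an invertible matrix.

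This matrix is the Jacobian of the map from $(\ba_j)$ to the values of $\sum_j(\ba_j\cdot\bz)_+$ at these points. So the value vectors of $\Sigma_n$ contain an open subset of $\R^{Dn}$. Those of $\NN_{W,L}$ form a semialgebraic set of dimension at most $N$, whose closure has the same dimension \citep[Section 2.8]{bcr}. Thus $n\le n(W,L)$ forces $Dn\le N$.
\end{proof}

Our first theorem says that this bound has the right order at every width, uniformly in the dimension.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $W\ge d+4$. There is $L_0=L_0(d,W)$ such that for $L\ge L_0$,
\[
\frac{W^2L}{20(d+1)}\le n(W,L)\le\frac{W(W+1)L}{d+1}.
\]
Moreover, every sum in general position with at most $\lceil W^2L/(20(d+1))\rceil$ terms belongs to $\NN_{W,L}$.
\end{thm}

At width $d+4$ this cannot be achieved by the usual constructions. E and Wang work in a subclass $\mathcal F_{L,M}$ with $M=W-D$, in which $d$ neurons only copy the input and one only collects the output. It has at most $LM(M+d+2)+D$ parameters. By the proof of Proposition \ref{prop:upper}, the closure of $\mathcal F_{L,3}$ contains $\Sigma_n$ only if $n\le(3+12/D)L+1$. We will therefore compute with the same neurons that hold the input.

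\section{Proof}

We divide the shallow neurons into groups so that, near any input, all but a few groups are affine. This idea comes from range searching \citep{matousek}. A block of layers then stores many groups in its weights and evaluates one of them, chosen according to the input. Each group is stored in two blocks, following the edges of a graph of large girth, as in the combinatorial batch codes of \citet{psw}. Since a network is continuous, the choice between the two blocks must be made continuously.

\begin{defn}
A \emph{$(p,m,k)$-sum} is a function
\[
f=\sum_{g=1}^pf_g,\qquad f_g=\sum_{t=1}^m(\ba_{g,t}\cdot\bz)_+,
\]
together with sets $\Gamma_g\subset\R^D$ of at most $C_d$ vectors, such that every $\ba_{g,t}$ is a nonnegative combination of $\Gamma_g$, and every $\bx\in\Omega$ lies in at most $k$ of the \emph{zones}
\[
Z_g=\Big\{\bx\in\Omega:\ \min_{\bg\in\Gamma_g}\bg\cdot\bz\le0\le\max_{\bg\in\Gamma_g}\bg\cdot\bz\Big\}.
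\]
The constant $C_d$ depends only on $d$ and is fixed in the proof of Lemma \ref{lem:extract}.
\end{defn}

For such a sum, put
\[
\bar f_g=\Big(\sum_t\ba_{g,t}\cdot\bz\Big)_+,\qquad\tilde f_g=f_g-\bar f_g.
\]
Then $\tilde f_g\ge0$. Outside $Z_g$ the numbers $\ba_{g,t}\cdot\bz$ have a common sign, so $\tilde f_g=0$ there. Also put
\begin{equation}\label{eq:w}
\delta_g=\Big(\min_{\bg\in\Gamma_g}\bg\cdot\bz\Big)_++\Big(-\max_{\bg\in\Gamma_g}\bg\cdot\bz\Big)_+,\qquad w_g=\min\{1,(2-K\delta_g)_+\}.
\end{equation}
The zero set of $\delta_g$ is $Z_g$. If $p>k$, the $(k+1)$-th smallest of the $\delta_g$ is continuous and positive on $\Omega$. We can therefore fix $K>0$ so large that at each point at most $k$ of the $w_g$ are positive.

\begin{lem}\label{lem:extract}
For $\eta>0$ there is $k=k(d,\eta)$ with the following property. For all $p\ge1$ and $m\ge2$, any $n\ge6mp^{d+\eta}$ vectors in general position in $\R^D$ include $pm$ vectors that form a $(p,m,k)$-sum.
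\end{lem}

\begin{proof}
We use the partition theorem of \citet{matousek}. It states that for $r,m\ge2$, any $rm$ points in $\R^d$ can be partitioned into classes of between $m$ and $2m$ points, each contained in a relatively open simplex, so that every hyperplane crosses $O_d(r^{1-1/d})$ of the simplices. Here a hyperplane crosses a simplex if it meets it without containing it, and the simplices may be unbounded or of lower dimension.

Let $r=\lceil2p^{d+\eta}\rceil$. Some linear functional $\omega$ is positive on at least half of the vectors. Rescale $rm$ of these into the affine space $\{\omega=1\}$ and apply the theorem there. We obtain between $r/2$ and $r$ classes. By intersecting each simplex with a large cube and shrinking it slightly, we find a compact polytope that lies in the simplex, contains the class, and has at most $C_d$ vertices. Let $\Gamma_g$ be its vertex set.

If $\bx\in Z_g$, then the hyperplane $\{\ba:\omega(\ba)=1,\ \ba\cdot\bz=0\}$ crosses or contains the $g$-th simplex. By general position it contains at most $d$ of the points. So the fraction of zones containing a given $\bx$ is at most $Cp^{-1-\eta/d}$, with $C=C(d)$. The set of these zones is determined by the signs of at most $C_dr$ affine functions of $\bx$. Hence only $O_d(r^d)$ such sets occur.

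Choose $p$ of the classes uniformly at random. The probability that some $\bx$ lies in more than $k$ of the chosen zones is at most
\[
O_d(r^d)\binom p{k+1}\big(Cp^{-1-\eta/d}\big)^{k+1}\le O_d\big(p^{d(d+\eta)}\big)\big(Cp^{-\eta/d}\big)^{k+1}.
\]
For $p\ge p_0(d,\eta)$ we have $Cp^{-\eta/d}\le p^{-\eta/(2d)}$, so this is less than $1$ once $k$ is large in terms of $d$ and $\eta$. Taking also $k\ge p_0$ covers the smaller values of $p$. Keep $m$ vectors from each chosen class, with their original lengths.
\end{proof}

We next build the blocks.

\begin{defn}
Width $W$ \emph{admits a $(q,b)$-selector} if the following holds. Let $f_g=\sum_{t=1}^m(h_{g,t})_+$ for $g\in[q]$, with $h_{g,t}$ affine. Let $\theta_1,\dots,\theta_q\ge0$ be formulas of size $s$ in $\bx$, at most one of which is positive at each point of $\Omega$. Then some program of width $W$ with at most $2\lceil m/b\rceil+C(d,W,s)$ layers maps $(\bx,F)$ to $(\bx,F,E(\bx))$, where
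\[
E(\bx)=f_g(\bx)\quad\text{whenever }\theta_g(\bx)\ge2.
\]
\end{defn}

\begin{lem}\label{lem:wide}
If $b=W-d-4\ge D$, then width $W$ admits a $(\lfloor b/D\rfloor,b)$-selector.
\end{lem}

\begin{proof}
Let $q=\lfloor b/D\rfloor$. Use Proposition \ref{prop:basic} to compute
\[
\alpha=\sum_gg\min(\theta_g,1),\qquad\beta=\sum_gg^2\min(\theta_g,1).
\]
Carry the $d+4$ registers $\bx,F,E,\alpha,\beta$, starting from $E=0$. One layer computes the $qD\le b$ quantities
\[
y_{g,i}=(u_i-\beta+2g\alpha-g^2)_+.
\]
If $\theta_j\ge2$, then $y_{g,i}=(u_i-(g-j)^2)_+$, which is $u_i$ for $g=j$ and $0$ otherwise. Write $h_{g,t}=\sum_ic_{g,t,i}u_i$. The next layer computes $(\sum_{g,i}c_{g,t,i}y_{g,i})_+=(h_{j,t})_+$ for up to $b$ values of $t$, and these are added to $E$. Repeat this pair of layers $\lceil m/b\rceil$ times.
\end{proof}

At width $d+4$ there is no room for the neurons $y_{g,i}$. We let the computation overwrite two coordinates of the input, record the changes by checksums, and repair them at the end of the block. Borrowing occupied registers is the theme of catalytic computation \citep{benor,buhrman}.

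\begin{lem}\label{lem:narrow}
Width $d+4$ admits a $(\lfloor d/2\rfloor,1)$-selector.
\end{lem}

\begin{proof}
Let $q=\lfloor d/2\rfloor$. After multiplying all $f_g$ by one positive constant, we may assume that for each $g$ the absolute values of all coefficients of $h_{g,1},\dots,h_{g,m}$, including the constant terms, sum to at most $1/4$. Write $h_{g,t}=h'_{g,t}+h''_{g,t}$, where $h'_{g,t}$ is affine in the first $q$ coordinates and $h''_{g,t}$ is linear in the others. Put $B_t=B-3t$, with $B$ so large that
\begin{equation}\label{eq:B}
-B_m+2(q+2)\le-3,\qquad-B_m+q+1+(B+1)/4\le-3.
\end{equation}

\emph{Initialization.} The registers are $\by\in\R^d$, $F$, $P$ and $Q$, which leaves one spare neuron. Define
\[
\alpha=\sum_gg\min(\theta_g,1),\qquad\tau=\sum_g\min\{(\theta_g-1)_+,1\}.
\]
If $\tau>0$, then $\alpha$ is an integer $j\in[q]$, which we call \emph{selected}. If $\tau=0$, no index is selected. For $i\in[q]$ define the following formulas in $P$ and $Q$:
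\[
\chi_i=\min\{1,(2-4|Q-i|)_+\},\quad\kappa_i=\min\{-P,B\chi_i\},\quad\kappa'_i=\min\{-P,(Q-i)_+,\chi_i\}.
\]
Starting from $\by=\bx$, set $Q=\alpha$ and $P=-B\tau$, and then subtract $\kappa_i$ from $y_i$ for each $i\in[q]$. By Proposition \ref{prop:basic}, the number of layers needed does not depend on $m$.

We will maintain the following invariant, which holds at this point. If no index is selected, then $\by=\bx$, $P=0$ and $Q=\alpha$. If $j$ is selected, then
\begin{equation}\label{eq:inv}
\by=\bx+P\be_j+(Q-j)\be_{q+j},\qquad-B\le P\le0,\qquad0\le Q-j\le\min\{1/4,-P\},
\end{equation}
where the $\be_i$ are the coordinate vectors.

\emph{The layers.} For $i\in[q]$, let $\bx^{[i]}=\by-P\be_i-(Q-i)\be_{q+i}$. This is affine in the registers, and it equals $\bx$ if $i$ is selected. For $t=1,\dots,m$ we perform two steps, each simultaneously for all $i\in[q]$:
\begin{align*}
\text{(A)}\qquad y_i&\leftarrow\max(y_i,\ell_i),&\ell_i&=-B_t-h''_{i,t}(\bx^{[i]})-x^{[i]}_{q+i},\\
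\text{(B)}\qquad y_{q+i}&\leftarrow\max(y_{q+i},\ell'_i),&\ell'_i&=-B_t+h'_{i,t}(\bx^{[i]})-y_i+Q-i.
\end{align*}
In (A) we update $P$ so that the checksum $P-\sum_{i\le q}y_i$ is preserved. In (B) we update $Q$ so that $Q-\sum_{i\le q}y_{q+i}$ is preserved.

Each step takes one layer. Indeed, $\ell_i$ depends only on $y_{q+1},\dots,y_d$ and $Q$. So (A) needs the $q$ neurons $(y_i-\ell_i)_+$, together with the other $d-q$ coordinates, $F$, $Q$ and the checksum. Similarly, $\ell'_i$ depends only on $y_1,\dots,y_q$, $P$ and the old value of $Q$. So (B) needs the $q$ neurons $(y_{q+i}-\ell'_i)_+$, the other $d-q$ coordinates, $F$, $P$, the old $Q$ and the checksum. This makes $d+4$ neurons.

\emph{The invariant is preserved.} It implies $|Q-i|\le q$. It also implies that the last $d-q$ coordinates of $\bx^{[i]}$ are at most $q+2$ in absolute value. Hence $\ell_i\le-3$ for every $i$, by \eqref{eq:B}. If $i$ is not selected, then $|y_i|\le1$ and the first $q$ coordinates of $\bx^{[i]}$ are at most $B+1$ in absolute value, so $\ell'_i\le-3$ as well. Therefore $y_i$ and $y_{q+i}$ never change unless $i$ is selected.

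Suppose that $j$ is selected. The checksums preserve the identity in \eqref{eq:inv}. The register $P$ can only increase, and it stays nonpositive because $\ell_j\le-3<x_j$. In step (B), substituting \eqref{eq:inv} shows that $Q$ increases by
\begin{equation}\label{eq:incr}
(\ell'_j-y_{q+j})_+=\big(h_{j,t}(\bx)-(y_j-\ell_j)\big)_+.
\end{equation}
This is at most $(h_{j,t}(\bx))_+$, since $y_j\ge\ell_j$ after (A). Thus $Q-j\le1/4$ throughout. If \eqref{eq:incr} is ever positive, then $y_j<\ell_j+1/4\le-2$ at that moment, and later steps keep $y_j\le-2$. From then on $P\le-1$. This proves \eqref{eq:inv}.

\emph{The output.} Suppose that $\theta_j\ge2$. Then $\tau=1$, and initially $y_j\le1-B$. Since $|\ell_j+B_t|\le5/4$, the thresholds $\ell_j$ increase with $t$, and the first exceeds $1-B$. So $y_j=\ell_j$ after every step (A), and \eqref{eq:incr} gives $Q=\alpha+f_j(\bx)$ at the end.

Finally, for every input the invariant gives
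\[
\bx=\by+\sum_{i\le q}(\kappa_i\be_i-\kappa'_i\be_{q+i}).
\]
Proposition \ref{prop:basic} lets us restore $\bx$ and then form $E=Q-\alpha$, in a number of layers independent of $m$.
\end{proof}

We now assemble the selectors along a graph.

\begin{lem}\label{lem:graph}
Suppose that width $W\ge d+4$ admits a $(q,b)$-selector, and let $k\ge1$. There are $p$ and $C$, depending only on $d,W,q,k$, such that for all $m$, every $(p,m,k)$-sum $f$ satisfies
\[
\cost_W(f)\le\frac{4pm}{qb}+C.
\]
\end{lem}

\begin{proof}
There is a finite $q$-regular graph with no cycle of length at most $k+1$ \citep{erdos}. Let $p$ be its number of edges, so that it has $2p/q$ vertices. Index the groups by the edges. For an edge $g$ at a vertex $v$, let $v_g$ be its other endpoint. With $w_g$ as in \eqref{eq:w}, define
\[
A_{g,v}=\max\sum_{i=1}^j\min(w_{g_1},\dots,w_{g_i}),\qquad\Delta_{g,v}=A_{g,v_g}-A_{g,v}.
\]
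The maximum is over non-backtracking walks $g_1,\dots,g_j$ from $v$ with $0\le j\le k$ and $g_1\ne g$. Allowing $j=k+1$ would not change it: such a walk has $k+1$ distinct edges, so its last term is zero.

Let $g\ne g'$ be edges at $v$ with $w_g=w_{g'}=1$. Prepending an edge to an optimal walk gives $A_{g,v}\ge1+A_{g',v_{g'}}$ and $A_{g',v}\ge1+A_{g,v_g}$. Hence
\begin{equation}\label{eq:delta}
\Delta_{g,v}+\Delta_{g',v}\le-2.
\end{equation}
Put
\[
\theta_{g,v}=4\big(\min\{1-K\delta_g,\ 1+\Delta_{g,v}\}\big)_+.
\]
If $\theta_{g,v}>0$, then $w_g=1$ and $\Delta_{g,v}>-1$. By \eqref{eq:delta}, this happens for at most one edge at $v$. Also $\Delta_{g,v}=-\Delta_{g,v_g}$, so at each point of $Z_g$ one endpoint $v$ of $g$ has $\theta_{g,v}=4$. The sizes of these formulas are bounded independently of $m$ and $f$.

Let $\Lambda>0$ bound all $\tilde f_g$, and put $\psi_{g,v}=\Lambda(\theta_{g,v}-2)_+$. Then $0\le\tilde f_g\le\max(\psi_{g,v},\psi_{g,v_g})$ on $\Omega$, and therefore
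\begin{equation}\label{eq:split}
\tilde f_g=\min(\tilde f_g,\psi_{g,v})+\min(\tilde f_g,\psi_{g,v_g})-\min(\tilde f_g,\psi_{g,v},\psi_{g,v_g}).
\end{equation}
For each vertex $v$ in turn, run the selector for the $q$ groups at $v$ with the formulas $\theta_{g,v}$. Call its output $E$, write $E_g=(E-\bar f_g)_+$, and add to $F$ the formula
\[
\sum_{g\ni v}\Big[\tfrac12\bar f_g+\min(E_g,\psi_{g,v})-\tfrac12\min(E_g,\psi_{g,v},\psi_{g,v_g})\Big].
\]
Here $E_g$ may be replaced by $\tilde f_g$: the two agree where $\psi_{g,v}>0$, and both minima vanish elsewhere. By \eqref{eq:split}, the total added is exactly $f$. Each vertex costs $2m/b+O(1)$ layers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Proposition \ref{prop:upper} and \eqref{eq:N}.

Suppose that width $W$ admits a $(q,b)$-selector, and let $f\in\Sigma_n$ be in general position, with $n\ge2$. Take $k=k(d,1)$ from Lemma \ref{lem:extract}, then $p$ from Lemma \ref{lem:graph}, and $m=\lceil\sqrt n\rceil$. From the terms of each sign, remove $(p,m,k)$-sums until fewer than $6mp^{d+1}$ terms remain. At most $n/(pm)$ sums are removed. Applying Lemma \ref{lem:graph} to them and Proposition \ref{prop:basic} to the rest, we get
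\[
\cost_W(f)\le\frac{4n}{qb}+O_{d,W}(\sqrt n).
\]
Thus Proposition \ref{prop:basic} and Lemmas \ref{lem:wide} and \ref{lem:narrow} give $\cost_W(f)\le n/\rho+O_{d,W}(\sqrt n)$, where
\[
\rho=\max\Big\{W-D,\ \frac14\Big\lfloor\frac d2\Big\rfloor,\ \frac b4\Big\lfloor\frac bD\Big\rfloor\Big\},\qquad b=W-D-3.
\]
It remains to check that $\rho>W^2/(20D)$. Adding the inequalities $\rho\ge3$, $\rho\ge W-D$ and $8\rho\ge D-2$ gives $10\rho>W$, which suffices for $W\le2D$. For $2D\le W\le18D$ we have $W-D>W^2/(20D)$. For $W\ge18D$ we have $b\ge8W/9$ and $\lfloor b/D\rfloor\ge5W/(6D)$, so $\rho>W^2/(6D)$.

Consequently $\cost_W(f)\le L$ if $L$ is large and $n\le\lceil W^2L/(20D)\rceil$. The lower bound on $n(W,L)$ follows by density.
\end{proof}

In terms of the number of parameters, the theorem reads as follows. We use $W^2L\ge6N/7$.

\begin{cor}
Let $W\ge d+4$ and $L\ge L_0(d,W)$. If $n\le N/(24(d+1))$, then $\dist(\varphi,\NN_{W,L})\le\dist(\varphi,\Sigma_n)$ for every continuous $\varphi$. If $n>N/(d+1)$, this fails for some $\varphi$.
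\end{cor}

\section{The sharp constant for large width}

For fixed dimension and large width, Proposition \ref{prop:upper} is asymptotically exact, and a depth polynomial in the width is enough.

\begin{thm}\label{thm:sharp}
Fix $d\ge2$ and $\eta>0$. As $W\to\infty$,
\[
n(W,L)=(1+o(1))\frac{W^2L}{d+1},
\]
uniformly for $L\ge W^{d-1+\eta}$. The lower bound is attained by exact representations of all sums in general position.
\end{thm}

Since a shallow neuron has $d+1$ free parameters, every error bound for shallow networks passes to these deep networks with asymptotically the same parameter count. For example, let $\varphi(\bx)=\int e^{\mathrm i\boldsymbol\omega\cdot\bx}\hat\varphi(\boldsymbol\omega)\,\mathrm d\boldsymbol\omega$ with $C_\varphi=\int\|\boldsymbol\omega\|_1|\hat\varphi|\,\mathrm d\boldsymbol\omega<\infty$, and let $\mu$ be a probability measure on $\Omega$. By \citet{barron}, applied to the sigmoidal function $t_+-(t-1)_+$, some element of $\Sigma_{2n}$ has squared $L^2(\mu)$ error at most $4C_\varphi^2/n$. In the range of the theorem this gives
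\[
\inf_{f\in\NN_{W,L}}\int_\Omega|\varphi-f|^2\,\mathrm d\mu\le(8+o(1))\frac{(d+1)C_\varphi^2}{W^2L},
\]
in place of the bound $8C_\varphi^2/((W-d-1)L)$ of \citet[Theorem 12]{ewang}. We do not claim that this is the best rate for Barron's class.

Section 3 loses a factor $4$ when $W$ is large, because only every second layer stores coefficients and every group is stored twice. The next two lemmas remove these losses.

Fix an integer $\lambda\ge2$ and a positive multiple $b$ of $D$. A \emph{word} is a list of $b$ affine functions of $\bx$. A \emph{location} is a triple $\pi=(l,r,a)\in[\lambda]\times[\lambda]\times[\lambda b/D]$. Its \emph{address} $\ad(\pi)\in\R^{3\lambda^2}$ has the entries $(1,a,a^2)$ in the block indexed by $(l,r)$, and zeros elsewhere. Any function of $\pi$ that is a polynomial of degree at most two in $a$ for each $(l,r)$ is a linear function of $\ad(\pi)$.

\begin{lem}\label{lem:bank}
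Let a word $\bh_\pi$ be given for each location. There is a program with $\lambda+2$ layers that takes $\bx$ and $\zeta\in\R^{3\lambda^2}$, and outputs $\bh_\pi(\bx)$ whenever $\zeta=\ad(\pi)$. It uses $(\lambda+1)b$ neurons per layer besides those carrying $\bx$ and $\zeta$.
\end{lem}

\begin{proof}
Let $\Lambda$ bound the absolute values of all entries of the words on $\Omega$. Label $\lambda b$ indices $\nu$ in two ways: by pairs $(a,i)\in[\lambda b/D]\times\{0,\dots,d\}$, and by pairs $\langle r,t\rangle\in[\lambda]\times[b]$. For $\nu=(a,i)=\langle r,t\rangle$ and $1\le l\le\lambda+1$, define
\[
y_{l,\nu}=\Big(u_i+\sum_{a',i'}c^l_{\nu,a',i'}\,y_{l-1,(a',i')}+\beta_{l,\nu}\Big)_+,\qquad
o_{l+1,t}=\Big(o_{l,t}+\sum_{r'}y_{l,\langle r',t\rangle}+\beta'_l\Big)_+,
\]
with $y_{0,\nu}=0$ and $o_{1,t}=0$. For $l\ge2$ choose the weights so that, for each $a'$,
\[
u_i+\sum_{i'}c^l_{\nu,a',i'}u_{i'}=\Lambda+\big(\bh_{(l-1,r,a')}\big)_t.
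\]
Choose $\beta_{l,\nu}$ and $\beta'_l$ linear in $\zeta$ so that, for $\zeta=\ad(l^*,r^*,a^*)$,
\[
\beta_{l,\nu}=\begin{cases}-(a-a^*)^2,&l=l^*,\\0,&(l,r)=(l^*+1,r^*),\\-\Lambda',&\text{otherwise},\end{cases}
\qquad
\beta'_l=\begin{cases}-\Lambda',&l\le l^*,\\0,&l>l^*.\end{cases}
\]
Take $\Lambda'$ sufficiently large. Then $y_{l,\nu}=0$ for $l<l^*$. In layer $l^*$ we have $y_{l^*,(a^*,i)}=u_i$, and the other $y_{l^*,\nu}$ vanish. In layer $l^*+1$ the neurons $\langle r^*,t\rangle$ hold the entries of the requested word plus $\Lambda$, and the others vanish. All later $y_{l,\nu}$ vanish. Hence the numbers $o_{\lambda+2,t}-\Lambda$ are the entries of the requested word.
\end{proof}

We call this program a \emph{bank}. A bank answers only one request, while several groups in the same bank may be needed at once. We resolve this with parity checks that give each word many disjoint recovery sets. This device is taken from batch codes and private information retrieval \citep{ikos,fazeli}.

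\begin{lem}\label{lem:coded}
Fix $d$, $k$ and $\varepsilon\in(0,1)$. There are constants $L_1,C,W_0$ such that for each $W\ge W_0$ there are $p\le CW$ and $2\le m\le CW$ with
\[
pm\ge(1-\varepsilon)W^2L_1/D,
\]
for which every $(p,m,k)$-sum $f$ satisfies $\cost_W(f)\le L_1$.
\end{lem}

\begin{proof}
Let $I=k(k+2)$ and $J=I^2$. The integers $\lambda$ and $T$ will be chosen at the end. In this proof, \emph{bounded} means bounded in terms of $d,k,\lambda$, independently of $T$, $W$ and $f$. Let $b$ be the largest multiple of $D$ with $(\lambda+3J+2)b\le W$, and put
\[
p=\lambda^{J+3}b/D,\qquad m=Tb-1.
\]

\emph{Storage.} Identify the groups with the pairs $g=(v_g,\pi_g)$, where $v_g\in[\lambda]^J$ and $\pi_g$ is a location. Each $\tilde f_g$ is a signed sum of $Tb$ ReLU terms, and only the last sign is negative. Divide their affine arguments into $T$ words. The program makes $T$ passes, and each pass treats one word of every group.

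A pass has one bank for each $v\in[\lambda]^J$, and the word of $g$ is stored in bank $v_g$ at location $\pi_g$. It also has one parity bank for each axis-parallel line in $[\lambda]^J$. At each location, this bank stores minus the sum of the words stored there by the banks on the line. There are $\lambda^{J-1}(\lambda+J)$ banks in all.

For a direction $j\in[J]$, consider the line through $v_g$ in that direction. Let $R_j(g)$ consist of its parity bank and its banks other than $v_g$. The word of $g$ is minus the sum of the words at location $\pi_g$ in the banks of $R_j(g)$. For $j\ne j'$,
\begin{equation}\label{eq:conflict}
R_j(g)\cap R_{j'}(g')\ne\emptyset\ \Longrightarrow\ v_g\text{ and }v_{g'}\text{ differ exactly in coordinates }j\text{ and }j'.
\end{equation}
Indeed, a common bank is a grid point that differs from $v_g$ exactly in coordinate $j$, and from $v_{g'}$ exactly in coordinate $j'$.

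\emph{Requests.} Number the groups, and put $S_g=w_1+\dots+w_g\in[0,k]$, with $S_0=0$. A \emph{slot} is one of the $I$ pairs $s=(i,c)$ of integers with $0\le i<k$ and $0\le c\le k+1$. Define
\[
\xi_s=i+\frac{c+1/2}{k+2},\qquad\theta_{g,s}=6(k+2)\big(\min\{S_g-\xi_s,\ \xi_s-S_{g-1}\}\big)_+.
\]
We say that $s$ \emph{requests} $g$ if $\theta_{g,s}>0$. At every $\bx\in\Omega$:
\begin{enumerate}
\item[(a)] each slot requests at most one group;
\item[(b)] for fixed $c$, each group is requested by at most one slot $(i,c)$;
\item[(c)] for some $c$, every $g$ with $\bx\in Z_g$ has $\theta_{g,(i,c)}\ge3$ for some $i$.
\end{enumerate}
Claims (a) and (b) hold because the open intervals $(S_{g-1},S_g)$ are disjoint and have length at most $1$. For (c), the $S_g$ take at most $k+1$ values. So some interval $(\frac c{k+2},\frac{c+1}{k+2})$ contains none of their fractional parts. If $\bx\in Z_g$, then $[S_{g-1},S_g]$ has length $1$. It therefore contains some $\xi_{(i,c)}$, at distance at least $1/(2k+4)$ from both ends.

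\emph{The program.} Divide the $J$ directions among the slots, $I$ to each, and write $\theta_{g,j}=\theta_{g,s}$ if $j$ belongs to $s$. Let $\phi_i(t)=\min\{(t-i)_+,1\}$. For each bank $\sigma$ and direction $j$, first compute
\[
\chi_{\sigma,j}=\sum_{g:\,\sigma\in R_j(g)}\phi_0(\theta_{g,j}),\qquad
\zeta_\sigma=\sum_j\sum_{g:\,\sigma\in R_j(g)}\phi_1(\theta_{g,j})\ad(\pi_g),\qquad
\omega_j=\sum_g\phi_2(\theta_{g,j}).
\]
These occupy a bounded number of registers and serve for all passes. To compute them, treat the groups in consecutive batches of $\lfloor c_0W\rfloor$, with $c_0=c_0(d,k)>0$ small, and carry the running sums. Each group needs boundedly many neurons and layers, and the $S_g$ are affine in the $w_g$. The number of batches is bounded, so this takes a bounded number of layers. By Proposition \ref{prop:basic}, so does adding $\sum_g\bar f_g$ to $F$.

Set $E_j=0$ for $j\in[J]$. Each pass starts with $J$ vectors $U_j=0$ in $\R^b$ and runs its banks in turn, giving $\zeta_\sigma$ to bank $\sigma$. After each bank, for every $j$, truncate the entries of the output to $[-\Lambda\chi_{\sigma,j},\Lambda\chi_{\sigma,j}]$ and subtract the result from $U_j$. Here $\Lambda$ bounds the absolute values of all stored functions and all $\tilde f_g$. The truncation takes one layer and $2Jb$ neurons. At the end of the pass, one more layer applies the ReLU to the entries of $U_j$, and these are added to $E_j$ with the signs of the corresponding terms. The width is at most $(\lambda+3J+1)b$ plus a bounded number, hence at most $W$ for large $W$.

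After the last pass, put
\[
\psi_j=\Big(\omega_j-\sum_\sigma\sum_{j'\ne j}\min(\chi_{\sigma,j},\chi_{\sigma,j'})\Big)_+,\qquad
G_s=\max_{j\text{ belongs to }s}\min\{(E_j)_+,\Lambda\psi_j\},
\]
and add $\max_c\sum_iG_{(i,c)}$ to $F$. This is a formula of bounded size.

\emph{Correctness.} Suppose that $\psi_j>0$. Then $\theta_{g,j}>2$ for the group $g$ requested by the slot of $j$. So $\chi_{\sigma,j}$ is $1$ for $\sigma\in R_j(g)$ and $0$ otherwise. Since $\omega_j\le1$, we also have $\chi_{\sigma,j'}<1$ for $\sigma\in R_j(g)$ and $j'\ne j$. The directions $j'\ne j$ therefore contribute nothing to these $\zeta_\sigma$, and $\zeta_\sigma=\ad(\pi_g)$. Thus $U_j$ ends each pass as the word of $g$, and $E_j=\tilde f_g$. It follows that $0\le G_s\le\tilde f_g$ if $s$ requests $g$, and that $G_s=0$ if $s$ requests nothing.

Now suppose that $\theta_{g,s}\ge3$. By \eqref{eq:conflict}, the $I$ sets $R_j(g)$ with $j$ belonging to $s$ are disjoint. Again by \eqref{eq:conflict}, the recovery sets of any one other slot meet at most one of them. As there are only $I-1$ other slots, some $j$ belonging to $s$ has $\psi_j=1$. Hence $G_s=\tilde f_g$.

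By (b), $\sum_iG_{(i,c)}\le\sum_g\tilde f_g$ for every $c$. By (c), equality holds for some $c$. So the program adds exactly $f$ to $F$.

\emph{Counting.} The number of layers is at most
\[
L_1=T\big(\lambda^{J-1}(\lambda+J)(\lambda+3)+1\big)+C(d,k,\lambda).
\]
As $W\to\infty$,
\[
\frac{Dpm}{W^2L_1}\longrightarrow\frac{\lambda^2}{(\lambda+3J+2)^2}\cdot\frac{T\lambda^{J+1}}{L_1}.
\]
The limit exceeds $1-\varepsilon$ if we choose first $\lambda$ and then $T$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\varepsilon\in(0,1)$, take $k=k(d,\eta/2)$ from Lemma \ref{lem:extract}, and let $f\in\Sigma_n$ be in general position. The constants below depend on $d,\eta,\varepsilon$.

Consider the widths $V_i=\lfloor W/2^i\rfloor$ for $i=0,1,\dots$, as long as $V_i\ge W_0$. At stage $i$, take $p,m$ from Lemma \ref{lem:coded} for width $V_i$, and remove $(p,m,k)$-sums from the terms of each sign for as long as Lemma \ref{lem:extract} applies. This leaves $O(V_i^{d+1+\eta/2})$ terms.

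The sums removed at stage $0$ cost at most $Dn/((1-\varepsilon)W^2)$ layers in total. At stage $i\ge1$ we remove $O(V_i^{d-1+\eta/2})$ sums, each of cost at most $L_1$. After the last stage only $O(1)$ terms remain. Summing over the stages gives
\[
\cost_W(f)\le\frac{Dn}{(1-\varepsilon)W^2}+O\big(W^{d-1+\eta/2}\big).
\]
For $L\ge W^{d-1+\eta}$ the last term is $o(L)$. Hence $f\in\NN_{W,L}$ whenever $n\le(1-2\varepsilon)W^2L/D$ and $W$ is large. Density gives the lower bound on $n(W,L)$, and Proposition \ref{prop:upper} gives the matching upper bound.
\end{proof}

\end{document}
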